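# An Exact Law for the Implicit Curriculum in Shared Attention, and Its Optimality among All Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained on shuffled data acquire skills in a reproducible order. Theory has exhibited such orders for particular tasks, but has not said what determines the order in general, or whether a designed curriculum could do better. We answer both questions in a long-context model. Each of $k$ passages of length $T$ contains one informative token, selected by a hidden marker direction, and the tasks are arbitrary Boolean functions of the informative tokens. From the Fourier supports of the tasks and the angles between the markers we define an explicit step function $\mathcal E_a(x)$ for each task $a$. For token dimension $\log T\ll d=T^{o(1)}$, we prove that one run of SGD on any fixed mixture, with shared softmax attention and a few-shot readout, has error $\mathcal E_a(x)+o(1)$ after $T^x$ examples, for every $x$ away from the jumps. We also prove, without complexity assumptions, that no one-pass learner with $T^{o(1)}$ memory does better on any task, whatever its architecture, optimizer, or adaptive curriculum. For example, an $r$-fold XOR needs $T^{r+o(1)}$ examples alone. Mixing in a token-selection task whose marker has overlap $\rho$ with its own changes the exponent to exactly $\max\{1,\,r(1-\rho^2)/(1+\rho^2)\}$.

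## 1 Introduction

Liu et al. (2026) report three regularities of language-model pretraining. Composite skills tend to appear no earlier than their components. The order of appearance is similar across models and data mixtures. The trajectory of a skill can be predicted from the similarity of its representation to those of other skills. They call this an implicit curriculum.

Anonymous (2026) gives a mechanism for it. In a model whose attention layer is shared by a token-selection task and an XOR task, joint SGD learns selection first, and the attention this creates lets it learn XOR. The same algorithm fails within the same budget on XOR alone. That analysis covers two tasks with an identical attention signal, at context lengths within a polylogarithmic factor of the dimension. It leaves two larger questions open. When is each task learned if there are many tasks whose signals overlap only partly? Does the resulting schedule reflect the optimizer, or a limit imposed by the tasks?

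We answer both for tasks that retrieve tokens from a long context and combine them by arbitrary rules. Suppose the markers found so far explain a fraction $R_j$ of the squared norm of marker $j$. Then a Fourier monomial $U$ of any task can be found with about

$$T^{\sum_{j\in U}(1-R_j)/(1+R_j)}$$

examples. Finding it reveals the markers in $U$, which lowers the price of the other monomials. Repeatedly paying the lowest available price gives the whole learning curve of every task.

- We define this law for any finite family of Boolean tasks and any marker geometry (Section 3).
- We prove that joint SGD on a fixed mixture attains it, without knowing the rules, the geometry, or the order (Theorem 4.1).
- We prove that no small-memory one-pass learner beats it under any curriculum. The same holds for statistical query algorithms with unlimited memory (Theorem 4.2).
- We derive an exact overlap threshold for selection to precede XOR by a power of $T$, and show that adding a harder task can accelerate an easier one polynomially (Section 6).

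In this model, then, the implicit curriculum has the best possible exponent for every task at once.

## 2 Related Work

**Training Dynamics of Attention.** Marion et al. (2025) introduce single-location regression. Duranthon et al. (2025) study variants of it, including one in which the relevant token maximizes a hidden score, and find a computationally hard phase that grows with the sequence length. Our selection task is of this type. Zucchet et al. (2025) derive plateau lengths for positional attention under gradient flow. Arnaboldi et al. (2025) analyze SGD for sequence single-index models. Vural et al. (2026) prove a lower bound for methods that see attention outputs at initialization, and ask for stronger computational bounds. Our subject is the interaction of many tasks through overlapping attention directions.

**Compositional Tasks.** Abbe et al. (2023b) prove an advantage of curricula for parities. Wang et al. (2025) show that a mixture of easy and hard data teaches a transformer a composition task that is hard for statistical queries alone. Huang et al. (2026) analyze an implicit curriculum in reinforcement learning. These works treat specific task families. The closest general principle is leap complexity (Abbe et al., 2023a), which counts the new coordinates in each monomial of a sparse function. Our law has the same combinatorial form when the markers are orthonormal. In general its exponents vary continuously with the geometry, and their base is the context length.

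**Origins of the Techniques.** The exponent $(1-\rho)/(1+\rho)$ for agreement of correlated Gaussian maximizers is known from the noise stability of plurality (de Klerk et al., 2004; Khot et al., 2007). Our softmax estimates use the standard truncation for the random energy model (Derrida, 1981). Our key dynamics are a state-dependent form of Oja's (1982) rule, and determinant potentials for subspace learning appear in Zhang and Balzano (2016). The statistical query argument follows Feldman et al. (2017). The memory bound adapts the stopped computation paths of Raz (2017) and Garg et al. (2018), and uses hypercontractivity as in Gavinsky et al. (2007). Those general memory bounds lose constant factors in the sample exponent, so we need a different estimate to obtain the exact one.

## 3 Preliminary

**Notations.** We write $\mathbb S$ for softmax and set $L=\sqrt{2\log T}$. A Boolean function has the expansion $g(z)=\sum_U\hat g(U)\prod_{j\in U}z_j$. Limits are taken as $T\to\infty$. Constants may depend on the quantities fixed in Assumption 3.1 and in the theorem being proved.

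**Data model.** An input $\mathbf X$ has $k$ passages of $T$ tokens. Token $i$ of passage $j$ consists of a vector $\mathbf u_{j,i}\sim\mathcal N(0,\mathbf I_d)$ and a uniform sign $v_{j,i}$, all independent. Passage $j$ has a hidden unit *marker* $\mathbf p_j\in\mathbb R^d$. Its informative token and retrieved bit are

$$i_j=\arg\max_i\langle\mathbf p_j,\mathbf u_{j,i}\rangle,\qquad z_j=v_{j,i_j}.$$

Task $a\in[M]$ has label $y=g_a(z)$ for an arbitrary rule $g_a:\{\pm1\}^k\to\{\pm1\}$. Token selection is $y=z_1$, and XOR is $y=z_1z_2$. Markers may coincide. Unlike Anonymous (2026), we do not add the marker to the informative token, since an unrestricted learner could then read it from the unlabeled mean.

**The law.** Let $\mathcal U$ be the family of nonempty $U\subseteq[k]$ with $\hat g_a(U)\ne0$ for some $a$. For $S\subseteq[k]$, let $R_j(S)$ be the squared norm of the projection of $\mathbf p_j$ onto $\operatorname{span}\{\mathbf p_l:l\in S\}$. Define

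$$\gamma(r)=\frac{1-r}{1+r},\qquad \operatorname{cost}(U\mid S)=\sum_{j\in U}\gamma(R_j(S)).$$

The *emergence exponent* of passage $j$ is

$$e_j=\min_{\substack{U_1,\dots,U_n\in\mathcal U\\ j\in U_1\cup\dots\cup U_n}}\ \max_{i\le n}\ \operatorname{cost}(U_i\mid U_1\cup\dots\cup U_{i-1}).\tag{1}$$

Finally, set

$$S(x)=\{j:e_j\le x\},\qquad \mathcal E_a(x)=\tfrac12\Big(1-\mathbb E\big|\mathbb E[g_a(z)\mid z_{S(x)}]\big|\Big).\tag{2}$$

Thus $\mathcal E_a(x)$ is the least error on task $a$ achievable from the bits in $S(x)$.

**Network Model.** All tasks and passages share a key matrix $\mathbf K\in\mathbb R^{d\times m}$ with orthonormal columns. Given a unit query $\mathbf c_j\in\mathbb R^m$ and an inverse temperature $\beta_j$, passage $j$ is pooled as

$$\mathbf s_j=\mathbb S\big((\beta_j\langle\mathbf K\mathbf c_j,\mathbf u_{j,i}\rangle)_{i\le T}\big),\qquad \boldsymbol\omega_j=\frac{\mathbf s_j}{\|\mathbf s_j\|_2},\qquad h_j=\langle\boldsymbol\omega_j,\mathbf v_j\rangle.$$

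The normalization gives $h_j$ unit variance. Task $a$ has a private multilinear head

$$f_a=\sum_{\emptyset\ne U\subseteq[k]}w_{a,U}\,h^U,\qquad h^U=\prod_{j\in U}h_j.$$

**Loss and training.** Initialize $\mathbf K_1$ uniformly and all $w_{a,U}$ at zero. At step $t$, draw task $a$ with fixed probability $\lambda_a$, and draw one fresh example of it. Independently for each passage, draw $\mathbf c_j$ uniformly from the sphere and $\beta_j$ uniformly from $[1,\bar\beta]$, where $\bar\beta=(L-L^{2/3})/2$. This amounts to sampling from a wide bank of attention heads with shared keys.

Both layers then take a projected SGD step on the loss $-yf_a$, evaluated at the same state:

$$\begin{aligned}
w_{a,U}&\leftarrow\operatorname{clip}_{[-1,1]}\big(w_{a,U}+t^{-1/2}yh^U\big),\\
\mathbf K&\leftarrow(\mathbf K+\eta_t\mathbf G)(\mathbf I+\eta_t^2\mathbf G^\top\mathbf G)^{-1/2},\qquad \mathbf G=y(\mathbf I-\mathbf K\mathbf K^\top)\nabla_{\mathbf K}f_a .
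\end{aligned}\tag{3}$$

Here $\eta_t=L^{-2k-8}(dt)^{-1/2}$. After each step, the parameters are rounded to fixed $e^{-L^3}$-nets of their constraint sets.

**Readout.** We evaluate the shared layer by a few-shot readout that has no effect on (3). Divide time into windows of $\lceil L^4\rceil$ steps, and store $\mathbf K$ at the start of each window. A candidate predictor consists of $k$ queries from a fixed $L^{-3}$-net of the sphere and one Boolean rule. It retrieves a sign from each passage by hard attention with the stored keys, and applies the rule. There are $L^{O(1)}$ candidates.

For each task, we count the candidates' mistakes during the window and retain the candidate with the lowest error rate in any completed window. Its test error after $n$ steps is $\mathrm{err}_a(n)$. The whole algorithm stores $dL^{O(1)}$ bits between examples.

**Assumption 3.1 (Parameter conditions).**

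(i) The integers $k$, $M$ and $m\ge\max\{k,2\}$, the rules, the weights $\lambda_a>0$, and the Gram matrix of the markers are fixed.

(ii) Every passage influences some rule.

(iii) $d/\log T\to\infty$ and $d\le T^{O(1)}$.

## 4 Main Results

**Theorem 4.1 (Informal version of Theorem A.1, a fixed mixture attains the law).** *Fix $\varepsilon>0$. With high probability, one run of (3) has error at most $\mathcal E_a(x)+o(1)$ after $dT^{x+\varepsilon}$ steps, simultaneously for all tasks $a$ and all $x$ in a bounded range.*

**Theorem 4.2 (Informal version of Theorem A.2, no curriculum beats the law).** *Rotate the markers uniformly at random. With high probability, any one-pass learner with $T^{o(1)}$ bits of memory has error at least $\mathcal E_a(x)-o(1)$ on every task throughout its first $T^x$ examples. This holds even if it chooses the task of each example adaptively. The same bound holds for $e^{cd}$ statistical queries of tolerance $T^{-x/2}$.*

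For $d=T^{o(1)}$ the second theorem applies to (3) itself, and we obtain

$$\mathrm{err}_a(\lfloor T^x\rfloor)\longrightarrow\mathcal E_a(x)\quad\text{in probability, for every }x>0\text{ outside }\{e_1,\dots,e_k\}.$$

The memory condition counts only what is kept between examples. It covers any network with $T^{o(1)}$ bits of parameters and optimizer state. Batches may have any polynomial size, since gradients can be accumulated one example at a time.

Some restriction on the learner is necessary. On $n$ inputs, the labels depend on the markers through the signs of at most $nkT^2$ linear forms. The class therefore has VC dimension $O(d\log T)$, and a learner that stores whole examples and searches exhaustively needs only that many for constant accuracy.

## 5 Theoretical Analysis

### 5.1 How overlap amplifies the signal

Let $J_\beta(\rho)$ be the expected normalized weight on the informative token when the attention direction has overlap $\rho$ with the marker. Lemma C.1 shows that $J_\beta$ is convex and that

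$$J_\beta(\rho)=T^{-1/2+o(1)}\exp\{\beta\rho L-\beta^2(1+\rho^2)/2\}.$$

For $\rho\ge0$, the exponent is largest at $\beta=\rho L/(1+\rho^2)$, where the right side is $T^{-\gamma(\rho^2)/2+o(1)}$. Random queries come close to the best temperature, and to the best direction in the key span, with probability $T^{-o(1)}$.

### 5.2 One potential for simultaneous SGD

The mean key update has the form $(\mathbf I-\mathbf K\mathbf K^\top)\sum_jb_j\mathbf p_j\mathbf p_j^\top\mathbf K$. Convexity makes each $b_j$ positive when the heads have the correct signs, and a regret bound shows that wrong signs have negligible total effect.

A log-determinant potential then bounds $\sum_t\eta_t\sum_jb_j(1-\|\mathbf K_t^\top\mathbf p_j\|^2)$ by $O(\log T)$. Whenever a marker of $S(x)$ is missing from the key span, the inner sum is at least $T^{-x/2-o(1)}$. Such steps must therefore be rare. The argument never has to locate the individual phases of training.

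### 5.3 The obstruction for every curriculum

Reveal the markers in $S(x)$. Two independent guesses of the other markers select the same tokens for a monomial $U$ with probability at most $T^{-\operatorname{cost}(U\mid S(x))+o(1)}$. For each unlearned monomial, this is far below $T^{-x}$.

We bound the likelihood ratio of a memory state by the conditional expectation of a martingale whose variance is controlled by these collision probabilities. A high-moment bound makes each informative state so unlikely that we can take a union bound over all states.

## 6 Examples

**Selection before XOR.** Mix a selection task with marker $\mathbf p$ and the parity of $r\ge2$ other passages with common marker $\mathbf p'$. Let $\rho=\langle\mathbf p,\mathbf p'\rangle$. Then

$$e_{\rm selection}=1,\qquad e_{\rm parity}=\max\Big\{1,\ r\,\frac{1-\rho^2}{1+\rho^2}\Big\}.$$

Parity alone has exponent $r$, so every nonzero overlap saves a power of $T$. For XOR, selection comes polynomially earlier exactly when $\rho^2<1/3$.

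**A harder task as a bridge.** Let $\mathbf p\perp\mathbf p'$. Selection with marker $\mathbf p$ leaves a 4-parity with marker $\mathbf p'$ at exponent 4. Now add a 9-parity with marker $(2\mathbf p+\mathbf p')/\sqrt5$. After selection it costs $9\gamma(4/5)=1$, and learning it puts $\mathbf p'$ in the known span. All three tasks now have exponent 1, although the added task has exponent 9 alone.

**The empirical regularities.** The error $\mathcal E_a(x)$ vanishes exactly when $S(x)$ contains every passage that influences $g_a$. A composite task that depends on all passages of a component therefore cannot be solved at a smaller exponent than that component. The exponents do not depend on the mixture weights, the key width, or the seed. They are determined by the Fourier supports and the Gram matrix. These are counterparts, at the level of exponents, of the three observations of Liu et al. (2026).

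## 7 Conclusion and Limitations

For arbitrary Boolean compositions of retrieved tokens, we determined the learning curve of joint SGD on a logarithmic time scale. No curriculum improves any of its exponents within the learner classes of Theorem 4.2.

The two bounds match when $d=T^{o(1)}$, and otherwise differ by a factor of $d$. They do not order tasks with equal exponents. Our model uses separate passages, sampled queries, multilinear heads, the correlation loss, and a fitted readout. The upper bound therefore does not imply the theorem of Anonymous (2026) for ReLU heads and logistic loss. Whether standard deep transformers attain the law is open, although the lower bound applies to them under the memory condition. We report no experiments.

## References

E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023a.

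E. Abbe, E. Cornacchia, A. Lotfi. Provable advantage of curriculum learning on parity targets with mixed inputs. NeurIPS, 2023b.

Anonymous. A theoretical analysis on the emergence of implicit curriculum in transformers. Submission to ICLR 2027, 2026.

L. Arnaboldi, B. Loureiro, L. Stephan, F. Krzakala, L. Zdeborová. Asymptotics of SGD in sequence-single index models and single-layer attention networks. arXiv:2506.02651, 2025.

E. de Klerk, D. Pasechnik, J. Warners. On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function. J. Comb. Optim., 2004.

B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.

O. Duranthon et al. Statistical advantage of softmax attention: insights from single-location regression. arXiv:2509.21936, 2025.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. JACM, 2017.

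S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.

P. Hitczenko. Best constants in martingale version of Rosenthal's inequality. Ann. Probab., 1990.

Y. Huang et al. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.

S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J. Comput., 2007.

E. Liu et al. What do language models learn and when? The implicit curriculum hypothesis. arXiv:2604.08510, 2026.

P. Marion, R. Berthier, G. Biau, C. Boyer. Attention layers provably solve single-location regression. ICLR, 2025.

R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

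E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.

R. Raz. A time-space lower bound for a large class of learning problems. FOCS, 2017.

N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923, 2026.

Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. COLT, 2025.

D. Zhang, L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. AISTATS, 2016.

N. Zucchet, F. D'Angelo, A. Lampinen, S. Chan. The emergence of sparse attention: impact of data distribution and benefits of repetition. NeurIPS, 2025.

## A Formal main results

Assumption 3.1 holds throughout.

**Theorem A.1 (Mixed-training upper bound).** *Fix $\varepsilon,x_{\max}>0$ and any markers with the prescribed Gram matrix. With probability $1-o(1)$, the following hold for all $x\ge0$ and all integers $n\in[dT^{x+\varepsilon},T^{x_{\max}}]$.*

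*(i) All but $nT^{-\varepsilon/3}$ of the steps $t\le n$ satisfy $\|\mathbf K_t^\top\mathbf p_j\|^2\ge1-L^{-6}$ for every $j\in S(x)$.*

*(ii) $\mathrm{err}_a(n)\le\mathcal E_a(x)+o(1)$ for every task $a$, with a uniform $o(1)$.*

An *$s$-bit learner* has a state in $\{0,1\}^s$. At each step it selects a task, receives a fresh example of that task, and updates its state. The selection, the update, and its current predictors $\mathbf X\mapsto\pm1$ may depend arbitrarily on the state, the step number, and an unlimited independent random seed.

A *statistical query* of tolerance $\tau$ names a task and a function $Q(\mathbf X,y)\in[-1,1]$. It receives $\mathbb EQ$ to within $\tau$. Both kinds of learner may know the rules and the Gram matrix.

**Theorem A.2 (Lower bound for all curricula).** *Fix $x\ge0$ with $S(x)\ne[k]$, and let $\Delta=\min_{j\notin S(x)}e_j-x>0$. Apply a common Haar rotation to the markers.*

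*(i) Let $s\le T^{\Delta/(8k+16)}$. For any $s$-bit learner, with probability $1-o(1)$, the test error on every task $a$ is at least $\mathcal E_a(x)-o(1)$ at all steps $t\le T^x$.*

*(ii) There is $c>0$ with the following property. For any algorithm making at most $e^{cd}$ queries of tolerance $T^{-x/2}$, some valid oracle forces the same error bound with probability $1-o(1)$.*

**Corollary A.3 (Exact learning curves).** *If $d=T^{o(1)}$ and $x>0$ is not an emergence exponent, then $\mathrm{err}_a(\lfloor T^x\rfloor)\to\mathcal E_a(x)$ in probability for every $a$.*

*Proof.* Choose $0<\varepsilon<x/2$ with $S(x-2\varepsilon)=S(x)$, and apply Theorem A.1 at $x-2\varepsilon$. The algorithm is a $T^{o(1)}$-bit learner, so Theorem A.2 gives the reverse inequality for randomly rotated markers. That inequality is trivial if $S(x)=[k]$. As in Theorem A.2, the probability here includes the rotation. □

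## B The reachable set

Auxiliary symbols are local to each appendix.

**Lemma B.1.** *Let $x\ge0$.*

*(i) $S(x)$ is the union of a sequence in $\mathcal U$ whose successive costs are all at most $x$.*

*(ii) If $U\in\mathcal U$ and $U\not\subseteq S(x)$, then $\operatorname{cost}(U\mid S(x))\ge\min_{j\notin S(x)}e_j$.*

*Proof.* The cost is nonincreasing in $S$. Concatenate optimal sequences in (1) for all $j\in S(x)$. All successive costs remain at most $x$. Hence every passage in the union belongs to $S(x)$, which proves (i).

For (ii), append $U$ to this sequence and take $j\in U\setminus S(x)$. Then $x<e_j\le\max\{x,\operatorname{cost}(U\mid S(x))\}$. □

## C Signal and curvature of one attention head

Let $\boldsymbol\xi,\boldsymbol\xi'$ be independent standard Gaussian vectors in $\mathbb R^T$. Put $*=\arg\max_i\xi_i$ and $\boldsymbol\zeta=\rho\boldsymbol\xi+\sqrt{1-\rho^2}\,\boldsymbol\xi'$. Define

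$$W(\mathbf t)=e^{t_*}\Big(\sum_ie^{2t_i}\Big)^{-1/2},\qquad J_\beta(\rho)=\mathbb EW(\beta\boldsymbol\zeta).$$

Let $\bar\Phi$ be the Gaussian upper tail, and let $\ell$ solve $\bar\Phi(\ell)=1/T$. Then $\ell=L-o(1)$. Set

$$\mathcal A=T^{-1/2}\exp\{\beta\rho\ell-\beta^2(1+\rho^2)/2\}.$$

**Lemma C.1.** *Uniformly in $\rho\in[-1,1]$ and $\beta\in[1,\bar\beta]$,*

$$J_\beta(\rho)\asymp\mathcal A,\qquad J_\beta''(\rho)=(1+o(1))\,\beta^2(L-\beta\rho)^2J_\beta(\rho).$$

*Proof.* **Step 1: differentiation.** Write $\bar{\boldsymbol\xi}=\boldsymbol\xi/L$, $\mu=\beta\rho/L\in[-\frac12,\frac12]$, and $\boldsymbol\pi=\mathbb S(2\mathbf t)$. Let $\nabla^2$ denote the Laplacian in $\mathbf t$, and put $\mathcal D=\bar{\boldsymbol\xi}\cdot\nabla-\mu\nabla^2$. Gaussian integration by parts in $\boldsymbol\xi'$ gives

$$J_\beta'=\beta L\,\mathbb E[\mathcal DW],\qquad J_\beta''=(\beta L)^2\,\mathbb E[\mathcal D^2W-L^{-2}\nabla^2W].$$

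These formulas extend continuously to $\rho=\pm1$. We have

$$\nabla W=W(\mathbf e_*-\boldsymbol\pi),\qquad \nabla^2W=-W(1+2\pi_*-3\|\boldsymbol\pi\|_2^2).$$

Hence $\mathcal DW=WQ$, where $Q=\bar\xi_*-\boldsymbol\pi\cdot\bar{\boldsymbol\xi}+\mu(1+2\pi_*-3\|\boldsymbol\pi\|_2^2)$. Applying $\mathcal D$ again,

$$\mathcal D^2W=W\big[Q^2+\bar{\boldsymbol\xi}\cdot\nabla Q-2\mu(\mathbf e_*-\boldsymbol\pi)\cdot\nabla Q-\mu\nabla^2Q\big].$$

For a fixed vector $\mathbf b$,

$$\partial_i(\boldsymbol\pi\cdot\mathbf b)=2\pi_i(b_i-\boldsymbol\pi\cdot\mathbf b),\qquad \nabla^2(\boldsymbol\pi\cdot\mathbf b)=-8\sum_i\pi_i^2(b_i-\boldsymbol\pi\cdot\mathbf b).$$

Also $\partial_i\|\boldsymbol\pi\|_2^2=4\pi_i(\pi_i-\|\boldsymbol\pi\|_2^2)$, so $\nabla^2\|\boldsymbol\pi\|_2^2=O(\|\boldsymbol\pi\|_\infty)$. Substitution yields $J_\beta''=(\beta L)^2\mathbb E[W\Xi]$ with

$$\Xi=Q^2-2\operatorname{Var}_{\boldsymbol\pi}(\bar{\boldsymbol\xi})+O\big((1+\|\bar{\boldsymbol\xi}\|_\infty)\|\boldsymbol\pi\|_\infty+L^{-2}\big).\tag{4}$$

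In particular, $|\Xi|\le C(1+\|\bar{\boldsymbol\xi}\|_\infty)^2$. This bound has bounded moments of every fixed order.

**Step 2: change of measure.** Let $\mathbb Q$ be the law obtained by adding $\beta\sqrt{1-\rho^2}$ to $\xi'_*$. Put $b=2\beta$ and

$$Z=\frac{\sum_ie^{b\zeta_i}}{Te^{b^2/2}},\qquad Y=e^{\beta\rho(\xi_*-\ell)}Z^{-1/2}.$$

The Gaussian shift formula gives

$$J_\beta=\mathcal A\,\mathbb E_{\mathbb Q}Y,\qquad J_\beta''=(\beta L)^2\mathcal A\,\mathbb E_{\mathbb Q}[Y\Xi].\tag{5}$$

**Step 3: the maximum.** We have $\bar\Phi(\ell+s)\le e^{-\ell s}/T$ for $s\ge0$, and $\bar\Phi(\ell-s)\ge e^{\ell s/2}/T$ for $0\le s\le\ell$. In these respective ranges,

$$\Pr(\xi_*>\ell+s)\le e^{-\ell s},\qquad \Pr(\xi_*<\ell-s)\le\exp(-e^{\ell s/2}).$$

It follows that $\bar\xi_*\to1$ in probability, and

$$\mathbb Ee^{\nu(\xi_*-\ell)}\le C\qquad(|\nu|\le3L/4).\tag{6}$$

The remaining event $\xi_*<0$ contributes at most $2^{-T/2}e^{O(L^2)}$ to (6), by Cauchy–Schwarz.

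**Step 4: the denominator.** First use the unshifted law. Let $\tilde Z$ retain the terms of $Z$ with $\zeta_i\le(b+L)/2$. Since $L-b\ge L^{2/3}$,

$$\mathbb EZ=1,\qquad \mathbb E\tilde Z=1-\bar\Phi((L-b)/2)\to1.$$

Each retained term is at most $\upsilon=e^{-L(L-b)/2}\le e^{-L^{5/3}/2}$, so their second moments sum to at most $\upsilon$. Thus $Z\to1$ in probability.

The lower-tail inequality for independent nonnegative summands gives $\Pr(Z<1/2)\le e^{-c/\upsilon}$. Moreover, $Z^{-1}\le Te^{b^2/2-b\zeta_1}$ has fixed moments of size $e^{O(L^2)}$. By Cauchy–Schwarz, every fixed negative moment of $Z$ is bounded. This remains true under $\mathbb Q$, because the shift only increases $Z$.

With probability $1-o(1)$, all $|\xi_i|$ and all unshifted $\zeta_i$ are at most $L$. Each unshifted term of $Z$ is then at most $e^{-(L-b)^2/2}$. The shifted term equals

$$\exp\Big\{b\rho\xi_*-\frac{b^2\rho^2}{2}-\frac{L^2}{2}+b\sqrt{1-\rho^2}\,\xi'_*\Big\}\le\exp\{-L^{4/3}/2+L|\xi'_*|\},$$

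where $\xi'_*$ is the unshifted standard Gaussian. This tends to zero in probability. Finally, the unshifted law satisfies $\mathbb E[e^{b\zeta_i}(\xi_i-b\rho)^2]=e^{b^2/2}$. Together these facts give, in $\mathbb Q$-probability,

$$Z\to1,\qquad\|\boldsymbol\pi\|_\infty\to0,\qquad\sum_i\pi_i(\bar\xi_i-2\mu)^2\to0.$$

By (4), $\Xi-(1-\mu)^2\to0$ in $\mathbb Q$-probability.

**Step 5: expectations.** By (6), the negative moments of $Z$, and Hölder's inequality, $Y(1+\|\bar{\boldsymbol\xi}\|_\infty)^2$ has a bounded moment of order $5/4$ under $\mathbb Q$. Steps 3 and 4 also give $Y\ge c$ with probability at least $1/2$. Therefore $\mathbb E_{\mathbb Q}Y\asymp1$ and

$$\mathbb E_{\mathbb Q}[Y\Xi]=(1-\mu)^2\,\mathbb E_{\mathbb Q}Y+o(1).$$

All estimates are uniform in $\beta$ and $\rho$, so (5) proves the lemma. □

Let $\beta$ and $\mathbf c$ have their training distributions, and let $\mathbf b$ be uniform in the unit ball of $\mathbb R^m$. For $\|\mathbf a\|^2=r\le1$, define

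$$\bar J(r)=\mathbb EJ_\beta(\langle\mathbf c,\mathbf a\rangle),\qquad \psi(r)=m^{-1}\mathbb EJ_\beta''(\langle\mathbf b,\mathbf a\rangle).$$

**Lemma C.2.** *We have $\nabla_{\mathbf a}\bar J(\|\mathbf a\|^2)=\psi(\|\mathbf a\|^2)\,\mathbf a$. Uniformly in $r\in[0,1]$,*

$$T^{-\gamma(r)/2-o(1)}\le\psi(r)\le CL^4\bar J(r).$$

*Proof.* The gradient is $\mathbb E[J_\beta'(\langle\mathbf c,\mathbf a\rangle)\mathbf c]$. By the divergence theorem, this equals $\psi(r)\mathbf a$.

Lemma C.1 gives $0<J_\beta''\le CL^4J_\beta$. The average of a convex function over the ball is at most its average over the sphere. This proves the upper bound.

For the lower bound, restrict to the event

$$\langle\mathbf b,\mathbf a\rangle\ge\sqrt r-1/L,\qquad \Big|\beta-\frac{\sqrt r\,L}{1+r}\Big|\le L^{2/3}.$$

It has probability at least $L^{-O(1)}$, because $\sqrt r/(1+r)\le1/2$. On it, $J_\beta''\ge c\mathcal A$ and

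$$\log\mathcal A=-\frac{L^2}{4}+\frac{rL^2}{2(1+r)}+o(L^2)=-\Big(\frac{\gamma(r)}2+o(1)\Big)\log T.\qquad\square$$

## D The joint trajectory

Let $N=\lfloor T^{x_{\max}}\rfloor$, and let $\mathbb E_t$ condition on the history before step $t$. Suppressing $t$, write

$$\mathbf P=\mathbf K\mathbf K^\top,\qquad r_j=\|\mathbf K^\top\mathbf p_j\|^2,\qquad \bar J_U=\prod_{j\in U}\bar J(r_j).$$

### D.1 Mean updates and head signs

Averaging over the token signs gives $\mathbb E_{\mathbf v}[g_a(z)h^U]=\hat g_a(U)\prod_{j\in U}\omega_{j,i_j}$. The passages and their queries are independent, so

$$\mathbb E_t[g_a(z)h^U]=\hat g_a(U)\bar J_U.\tag{7}$$

Every $\mathbf Z$ with $\mathbf K^\top\mathbf Z=0$ is tangent to the constraint set at $\mathbf K$. Differentiate (7) in these directions and apply Lemma C.2. The result is

$$\mathbb E_t\mathbf G=(\mathbf I-\mathbf P)\sum_jb_j\mathbf p_j\mathbf p_j^\top\mathbf K,\qquad b_j=\sum_a\lambda_a\sum_{U\ni j}w_{a,U}\,\hat g_a(U)\,\psi(r_j)\bar J_{U\setminus\{j\}}.\tag{8}$$

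Differentiation under the expectation is valid because, for fixed $T$, the derivatives are bounded by a constant times $\max_{j,i}\|\mathbf u_{j,i}\|$.

Define $b_j^*\ge0$ by replacing $w_{a,U}\hat g_a(U)$ with $|\hat g_a(U)|$ in (8). Then $b_j^*\ge b_j$.

**Lemma D.1 (Wrong signs are negligible).** $\ \mathbb E\sum_{t\le N}\eta_t\sum_j(b^*_{j,t}-b_{j,t})=o(1)$.

*Proof.* Fix $a$ and a nonempty $U$ with $\hat g_a(U)\ne0$. Write $\sigma=\operatorname{sign}\hat g_a(U)$ and $w=w_{a,U}$. Clipping cannot increase the distance to $\sigma$, and $\mathbb E_t(h^U)^2=1$. By (7),

$$\mathbb E_t(w_{t+1}-\sigma)^2\le(w_t-\sigma)^2-\frac{2\lambda_a|\hat g_a(U)|}{\sqrt t}(1-\sigma w_t)\bar J_{U,t}+\frac1t+5e^{-L^3}.$$

Summing gives $\mathbb E\sum_{t\le N}t^{-1/2}(1-\sigma w_t)\bar J_{U,t}\le CL^2$.

By Lemma C.2, the pair $(a,U)$ contributes at most $CL^4(1-\sigma w)\bar J_U$ to $b_j^*-b_j$. Since $\eta_t\le L^{-10}t^{-1/2}$, the total expectation is $O(L^{-4})$. □

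### D.2 The progress budget

**Proposition D.2.** *With probability $1-o(1)$,*

$$\sum_{t\le N}\eta_t\sum_jb^*_{j,t}(1-r_{j,t})\le CL^2.$$

*Proof.* Let the columns of $\mathbf V$ be an orthonormal basis of the span of all markers. Put $\bar{\mathbf p}_j=\mathbf V^\top\mathbf p_j$ and $\mathbf Y=\mathbf V^\top\mathbf P\mathbf V\preceq\mathbf I$.

**Initialization.** Write $\mathbf K_1=\boldsymbol\Gamma(\boldsymbol\Gamma^\top\boldsymbol\Gamma)^{-1/2}$ with $\boldsymbol\Gamma$ standard Gaussian. Then

$$\mathbf Y_1\succeq(\mathbf V^\top\boldsymbol\Gamma)(\mathbf V^\top\boldsymbol\Gamma)^\top/\|\boldsymbol\Gamma\|^2.$$

The Gaussian matrix $\mathbf V^\top\boldsymbol\Gamma$ has fixed size and full row rank almost surely. Hence $\operatorname{tr}\mathbf Y_1^{-1}\le dL$ with probability $1-o(1)$. Let $\tau$ be the first step at which $\mathbf Y_t$ is singular or $\operatorname{tr}\mathbf Y_t^{-1}>dL^2$.

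**Size of a gradient.** Direct differentiation gives

$$\nabla_{\mathbf K}f_a=\sum_j\frac{\partial f_a}{\partial h_j}\,\beta_j\sum_i\omega_{j,i}(v_{j,i}-h_j\omega_{j,i})\,\mathbf u_{j,i}\mathbf c_j^\top.$$

Condition on the history, the task, the queries and temperatures, the token signs, and all $\mathbf K^\top\mathbf u_{j,i}$. Then

$$y\mathbf G=\sum_j\sigma_j\mathbf n_j\mathbf c_j^\top,\qquad \mathbf n_j\sim\mathcal N(0,\mathbf I-\mathbf P),\qquad |\sigma_j|\le CL\prod_l(1+|h_l|).$$

Each $h_l$ is 1-sub-Gaussian. Therefore $\mathbb E_t\|\mathbf V^\top\mathbf G\|_F^2\le CL^2$. Except with conditional probability $Ce^{-cL^4}$, we also have

$$\|\mathbf V^\top\mathbf G\|_F\le L^{2k+4},\qquad\|\mathbf G\|_F\le L^{2k+4}\sqrt d.\tag{9}$$

A union bound gives (9) at all $t\le N$ with probability $1-o(1)$.

**One step.** For $t<\tau$, put $\mathbf A=\mathbf Y^{-1/2}\mathbf V^\top\mathbf K$ and $\mathbf B=\mathbf Y^{-1/2}\mathbf V^\top\mathbf G$. Then $\mathbf A\mathbf A^\top=\mathbf I$. On (9), both $\eta_t\|\mathbf B\|$ and $\eta_t\|\mathbf G\|$ are at most $\epsilon_t=L^{-3}t^{-1/2}$. The update (3) gives

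$$\mathbf Y_t^{-1/2}\mathbf Y_{t+1}\mathbf Y_t^{-1/2}=\mathbf I+\mathbf E,\qquad\mathbf E=\eta_t(\mathbf A\mathbf B^\top+\mathbf B\mathbf A^\top)+O(\epsilon_t^2).$$

Rounding contributes at most $2dL^2e^{-L^3}\le\epsilon_t^2$ to $\|\mathbf E\|$.

We use two potentials, each with an associated matrix:

$$F_1=\log\operatorname{tr}\mathbf Y^{-1},\quad\mathbf N_1=\frac{\mathbf Y^{-1}}{\operatorname{tr}\mathbf Y^{-1}};\qquad F_2=-\log\det\mathbf Y,\quad\mathbf N_2=\mathbf I.$$

Their increments are $\log\operatorname{tr}(\mathbf N_1(\mathbf I+\mathbf E)^{-1})$ and $-\log\det(\mathbf I+\mathbf E)$. For $i=1,2$, it follows that

$$F_{i,t+1}-F_{i,t}\le-2\eta_t\operatorname{tr}(\mathbf N_i\mathbf B\mathbf A^\top)+C\epsilon_t^2.\tag{10}$$

The matrix $\mathbf N_i$ commutes with $\mathbf Y$. Hence (8) gives

$$\mathbb E_t\operatorname{tr}(\mathbf N_i\mathbf B\mathbf A^\top)=\sum_jb_j\,q_{i,j},\qquad q_{i,j}=\bar{\mathbf p}_j^\top\mathbf N_i(\mathbf I-\mathbf Y)\bar{\mathbf p}_j\in[0,1].$$

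In particular, $q_{2,j}=1-r_j$.

**Summation.** Center the trace terms in (10) and multiply them by $\mathbf 1_{t<\tau}$. This defines a martingale, without any conditioning on (9). Its total variance is at most $C\sum_{t\le N}\epsilon_t^2=O(L^{-4})$.

Apply Doob's inequality to this martingale, and Markov's inequality to the nonnegative sum in Lemma D.1. With probability $1-o(1)$, for both $i$ and all $n\le N$ with $n<\tau$,

$$F_{i,n+1}\le F_{i,1}+1-2\sum_{t\le n}\eta_t\sum_jb^*_{j,t}\,q_{i,j,t}.$$

For $i=1$, this gives $\operatorname{tr}\mathbf Y_{n+1}^{-1}\le3dL<dL^2$, so $\tau>N$. For $i=2$, use $F_2\ge0$ and $F_{2,1}\le k\log(dL)\le CL^2$. □

## E Proof of the mixed-training upper bound

*Proof of Theorem A.1.* Work on the event of Proposition D.2. Call a step *bad* if $1-r_j>L^{-6}$ for some $j\in S(x)$.

At a bad step, take the sequence in Lemma B.1(i). Let $U$ be its first set containing such a $j$, and let $S'$ be the union of the earlier sets. Every marker in $S'$ is within $L^{-3}$ of the key span. Since the Gram matrix is fixed, every unit vector in the span of these markers is within $CL^{-3}$ of the key span.

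Apply this to the normalized projection of $\mathbf p_l$ onto that span, when the projection is nonzero. We obtain

$$\sqrt{r_l}\ge\sqrt{R_l(S')}-CL^{-3}\qquad\text{for every }l.$$

The function $\gamma$ is decreasing and 2-Lipschitz. Keeping one term of $b_j^*$ and applying Lemma C.2 to each factor gives

$$b_j^*(1-r_j)\ge T^{-\operatorname{cost}(U\mid S')/2-o(1)}\ge T^{-x/2-o(1)}.$$

This bound is uniform in $x$, because there are finitely many pairs $(U,S')$. Since $\eta_t\ge\eta_n$ for $t\le n$, Proposition D.2 bounds the number of bad steps up to $n$ by $\sqrt{dn}\,T^{x/2+o(1)}$. For $n\ge dT^{x+\varepsilon}$, this is at most $nT^{-\varepsilon/3}$, which proves (i).

There are more completed windows than bad steps. Hence some completed window starts at a step that is not bad. For its stored keys and each $j\in S(x)$, the query net contains a $\mathbf c_j$ with $\|\mathbf K\mathbf c_j-\mathbf p_j\|\le CL^{-3}$. On a fresh input, these two directions give scores that differ by at most $CL^{-2}$ on every token, with probability $1-o(1)$.

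Conditional on the second-largest true score, the largest is a Gaussian conditioned to exceed it. The second-largest score is at most $L$ with probability $1-o(1)$, and the Gaussian hazard rate is at most $L+2$ below $L+1$. The top gap therefore exceeds $2CL^{-2}$ with probability $1-o(1)$. Hard attention then retrieves $z_j$. Choosing the best rule on $z_{S(x)}$ gives a candidate with error at most $\mathcal E_a(x)+o(1)$.

The examples in a window are independent of its stored keys. Each task supplies at least $cL^4$ of them, except with probability $e^{-cL^4}$. By Hoeffding's inequality, each candidate's error rate is then within $L^{-1/2}$ of its test error, except with probability $2e^{-cL^3}$. A union bound covers all candidates, tasks, and windows up to $N$. The retained candidate thus has test error within $2L^{-1/2}$ of the best candidate so far. This proves (ii). □

## F Proof of the lower bound

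### F.1 A reference law and token collisions

Put $S=S(x)$ and condition on the markers in $S$. Let $\theta$ denote the remaining markers, with conditional law $\mu$. Norms of functions of $\theta$ are taken under $\mu$. Set

$$\alpha=T^{-x-\Delta/2},\qquad\delta=\frac{\Delta}{8k},\qquad\kappa=ke^{-(d-k)\delta^2/2}=T^{-\omega(1)}.$$

Let $\bar g_a=\mathbb E[g_a(z)\mid z_S]$, which does not depend on $\theta$. Let $\phi_{a,\theta}(\mathbf X)=g_a(z)-\bar g_a$. Under the *reference law* $\mathbb P_0$, inputs have their usual distribution, and the label of task $a$ has conditional mean $\bar g_a$. The true law $\mathbb P_\theta$ of an example has density $1+D_\theta$ with respect to $\mathbb P_0$, where

$$D_\theta=\frac{y\,\phi_{a,\theta}}{1+y\bar g_a},\qquad\mathbb E_0[D_\theta\mid\mathbf X]=0.\tag{11}$$

On the support of $\mathbb P_0$, the denominator is at least $2^{1-k}$, and $0\le1+D_\theta\le2^k$.

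A *pattern* $I$ consists of a set $U\in\mathcal U$ with $U\not\subseteq S$ and one token in each passage of $U$. Let $v^I$ be the product of those tokens' signs. Let $\mathbf 1_I(\theta,\mathbf u)$ indicate that all of them are informative. Then

$$\phi_{a,\theta}=\sum_I\hat g_a(U)\,\mathbf 1_I\,v^I,\qquad\sum_I\mathbf 1_I\le2^k.$$

For a function $\nu(\theta)\ge0$, define $\mathsf m_I(\nu)=\int\nu\,\mathbf 1_I\,d\mu$, which is a function of $\mathbf u$. We obtain

$$\int\nu\,\phi_{a,\theta}\,d\mu=\sum_Ic_I(\mathbf u)\,v^I,\qquad|c_I|\le\mathsf m_I(\nu).\tag{12}$$

The $v^I$ are distinct monomials of degree at most $k$, so they are orthonormal.

**Lemma F.1 (Collisions).** *For large $T$ and every $\nu\ge0$,*

$$\mathbb E_{\mathbf u}\sum_I\mathsf m_I(\nu)^2\le2^k\big(\alpha\|\nu\|_1^2+\kappa\|\nu\|_2^2\big).$$

*Proof.* Call $\theta$ and $\theta'$ *close* if $\langle\mathbf p_j,\mathbf p_j'\rangle>R_j(S)+\delta$ for some $j$. The projection of $\mathbf p_j'$ onto the revealed span is fixed, and the direction of its remainder is uniform in the orthogonal complement. By the spherical cap bound, each $\theta$ is close to a set of $\mu$-measure at most $\kappa$.

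Suppose the pair is not close. A maximal score is below $L-1$ with probability at most $\exp(-T\bar\Phi(L-1))=T^{-\omega(1)}$. Otherwise, a token selected by both markers has score sum at least $2(L-1)$. That sum is Gaussian with variance at most $2(1+R_j(S)+\delta)$. A union bound over tokens gives

$$\Pr(i_j=i_j')\le T\exp\Big\{-\frac{(L-1)^2}{1+R_j(S)+\delta}\Big\}+T^{-\omega(1)}\le T^{-\gamma(R_j(S))+2\delta+o(1)}.$$

Passages are independent. By Lemma B.1(ii), for $U\in\mathcal U$ with $U\not\subseteq S$, the two selections agree throughout $U$ with probability at most $T^{-x-\Delta+2k\delta+o(1)}\le\alpha$.

Expand $\sum_I\mathsf m_I(\nu)^2$ as a double integral over $\theta,\theta'$. For each $U$, pairs that are not close contribute at most $\alpha\|\nu\|_1^2$ in expectation. Close pairs contribute at most $\kappa\|\nu\|_2^2$, because $2\nu(\theta)\nu(\theta')\le\nu(\theta)^2+\nu(\theta')^2$. □

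**Lemma F.2 (Few markers correlate with a fixed function).** *Put $\tau_0=(2^{k+1}\alpha)^{1/2}$. For every task $a$ and every $F(\mathbf X)\in[-1,1]$,*

$$\mu\{\theta:|\mathbb E[F\phi_{a,\theta}]|>\tau_0\}\le2\kappa/\alpha.$$

*If $F$ is a classifier, its error is at least $\mathcal E_a(x)-\tau_0/2$ for all $\theta$ outside this set.*

*Proof.* Let $E$ be the set where the correlation exceeds $\tau_0$. Cauchy–Schwarz, (12), and Lemma F.1 with $\nu=\mathbf 1_E$ give

$$\tau_0^2\mu(E)^2\le2^k\big(\alpha\mu(E)^2+\kappa\mu(E)\big).$$

Hence $\mu(E)\le\kappa/\alpha$. The same argument applies to $-F$. Finally, the error of $F$ equals $\frac12(1-\mathbb E[F\bar g_a]-\mathbb E[F\phi_{a,\theta}])$, and $\mathbb E[F\bar g_a]\le\mathbb E|\bar g_a|$. □

### F.2 Statistical queries

*Proof of Theorem A.2(ii).* Fix the algorithm's seed, and consider the run in which every query $Q$ is answered by $\mathbb E_0Q$. Its queries and final predictors do not depend on $\theta$. Moreover,

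$$\mathbb E_\theta Q-\mathbb E_0Q=\mathbb E\Big[\phi_{a,\theta}\,\frac{Q(\mathbf X,1)-Q(\mathbf X,-1)}2\Big].$$

We have $\tau_0\le T^{-x/2}$ for large $T$. By Lemma F.2, all these answers are valid and all the predictors obey the error bound, except on a set of measure at most $(e^{cd}+M)\,2\kappa/\alpha$. This is $o(1)$ for $c=\delta^2/4$. The required oracle returns $\mathbb E_0Q$ whenever that answer is valid, and the true value otherwise. □

### F.3 Bounded memory

We use two published inequalities, valid for $q\ge2$. A polynomial $p$ of degree at most $k$ in independent uniform signs satisfies $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ (O'Donnell, 2014, Theorem 9.21). Martingale differences $Y_t$ satisfy

$$\Big\|\sum_tY_t\Big\|_q\le Cq\Big[\Big\|\Big(\sum_t\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\Big)^{1/2}\Big\|_q+\Big(\sum_t\mathbb E|Y_t|^q\Big)^{1/q}\Big]\tag{13}$$

with an absolute constant $C$ (Hitczenko, 1990).

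*Proof of Theorem A.2(i).* Fix the learner's seed, and let $Z_t$ be its state after $t$ examples. The next task is a function of $t$ and $Z_t$. Set

$$n=\lfloor T^x\rfloor,\qquad B=nT,\qquad q=s+\lceil\log^2T\rceil,\qquad\vartheta=c_0q^{-k-2},$$

where $c_0$ is a small constant. The bound on $s$ gives $n\alpha/\vartheta^2=O(T^{-\Delta/4})$. For large $T$, we therefore have $n\alpha\le\vartheta$. Also $\kappa B^2\le\alpha$.

**Step 1: a stopped run.** We define stopping rules recursively. They are used only in the analysis. For states $\zeta$ of positive reference probability, put

$$\Lambda_t(\zeta,\theta)=\frac{\mathbb P_\theta(\text{the run reaches time }t\text{ unstopped, with }Z_t=\zeta)}{\mathbb P_0(Z_t=\zeta)}.$$

The denominator refers to the reference run without stopping. Other states have probability zero under every $\mathbb P_\theta$. Note that $\Lambda_0=1$.

On reaching state $\zeta$ at time $t$, the run stops if

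- **(a)** $\|\Lambda_t(\zeta,\cdot)\|_2>2$, or otherwise if
- **(b)** $\Lambda_t(\zeta,\theta)>B$.

Let $\Gamma_t(\zeta,\theta)$ equal $\Lambda_t(\zeta,\theta)$ when neither rule applies, and zero otherwise. Thus $\|\Gamma_t(\zeta,\cdot)\|_2\le2$ and $\Gamma_t\le B$. The run also stops, before its next update, if

- **(c)** the next input has $\max_I\mathsf m_I(\Gamma_t(\zeta,\cdot)^2)>\vartheta$.

Let $G_{t+1}$ indicate that (c) does not occur. It depends only on $Z_t$ and the next $\mathbf u$. Bayes' rule gives

$$\Lambda_{t+1}(Z_{t+1},\theta)=\mathbb E_0\big[\Gamma_t(Z_t,\theta)\,G_{t+1}\,(1+D_{\theta,t+1})\,\big|\,Z_{t+1}\big].$$

In particular, $\Lambda_t\le2^kB$ for all $t$.

Under $\mathbb P_0$, the history through time $t$ is independent of $Z_{t+1}$ given $Z_t$. For any integrable function $H$ of that history, it follows that

$$\mathbb E_0\big[\mathbb E_0[H\mid Z_t]\mid Z_{t+1}\big]=\mathbb E_0[H\mid Z_{t+1}].$$

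Using this identity and $\Gamma_tG_{t+1}\le\Lambda_t$, induction yields

$$\Lambda_t(Z_t,\theta)\le1+\mathbb E_0\Big[\sum_{l\le t}\Gamma_{l-1}(Z_{l-1},\theta)\,G_l\,D_{\theta,l}\ \Big|\ Z_t\Big].\tag{14}$$

**Step 2: a moment bound.** Fix a deterministic function $\chi(\theta)\ge0$ with $\|\chi\|_2=1$. Write $\Gamma=\Gamma_{l-1}(Z_{l-1},\cdot)$, and define

$$Y_l=G_l\int\chi\,\Gamma\,D_{\theta,l}\,d\mu,\qquad\sigma_l^2=G_l\sum_I\mathsf m_I(\chi\Gamma)^2.$$

By (11), the $Y_l$ are martingale differences under $\mathbb P_0$.

Cauchy–Schwarz gives $\mathsf m_I(\chi\Gamma)^2\le\mathsf m_I(\chi^2)\,\mathsf m_I(\Gamma^2)$. Rule (c) and $\sum_I\mathsf m_I(\chi^2)\le2^k$ therefore give $\sigma_l^2\le2^k\vartheta$. Also $\|\chi\Gamma\|_1\le2$ and $\|\chi\Gamma\|_2\le B$, so Lemma F.1 gives $\mathbb E_0[\sigma_l^2\mid\mathcal F_{l-1}]\le C\alpha$.

Condition on the past and on the new $\mathbf u$. By (11) and (12), $|Y_l|$ is at most $2^k$ times the absolute value of a polynomial in the signs, of degree at most $k$ and 2-norm at most $\sigma_l$. Consequently,

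$$\mathbb E_0[Y_l^2\mid\mathcal F_{l-1}]\le C\alpha,\qquad\mathbb E_0|Y_l|^q\le(Cq^{k/2})^q\,\vartheta^{(q-2)/2}\,\alpha.$$

Insert these bounds in (13) and use $n\alpha\le\vartheta$. For sufficiently small $c_0$ and every $t\le n$,

$$\Big\|\sum_{l\le t}Y_l\Big\|_q\le Cq^{1+k/2}\vartheta^{1/2}\le\tfrac12.\tag{15}$$

**Step 3: stopping is unlikely.** We bound the probability of each rule at a fixed time $t$, when $\theta\sim\mu$ and the examples follow $\mathbb P_\theta$.

Suppose that (a) applies to $\zeta$. Take the deterministic function $\chi=\Lambda_t(\zeta,\cdot)/\|\Lambda_t(\zeta,\cdot)\|_2$. Integrating (14) against $\chi$ gives

$$\mathbb E_0\Big[\sum_{l\le t}Y_l\ \Big|\ Z_t=\zeta\Big]>1.$$

By Jensen's inequality and (15), $\mathbb P_0(Z_t=\zeta)\le2^{-q}$. There are at most $2^s$ states, and $\Lambda_t\le2^kB$. Rule (a) therefore has probability at most $2^kB\,2^{s-q}$.

For any other state, $\int\Lambda_t\mathbf 1_{\Lambda_t>B}\,d\mu\le4/B$. Rule (b) therefore has probability at most $4/B$.

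The next $\mathbf u$ is independent of $\theta$ and of the past. We have $\|\Gamma_t^2\|_1\le4$ and $\|\Gamma_t^2\|_2^2\le4B^2$. By Lemma F.1 and Markov's inequality, rule (c) has probability at most $C\alpha/\vartheta^2$.

Summing over $0\le t\le n$, the run stops with probability at most

$$Cn\big(B\,2^{-\log^2T}+B^{-1}+\alpha\vartheta^{-2}\big)=o(1).$$

**Step 4: unstopped runs cannot predict.** Each triple $(t,\zeta,a)$ specifies a classifier. By Lemma F.2, its error is below $\mathcal E_a(x)-\tau_0/2$ only for $\theta$ in a set of measure at most $2\kappa/\alpha$. Since $\Lambda_t\le2^kB$, the probability of reaching time $t$ unstopped with $\theta$ in the corresponding set is at most $2^{k+1}B\kappa/\alpha$.

A union bound over $t\le n$ and all tasks gives $O(nB\kappa/\alpha)=o(1)$. All bounds are uniform in the seed and the revealed markers, so averaging over them completes the proof. □
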